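# Well-posedness of robust optimization without a regularity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Werner proved that the robust counterpart of a convex conic program depends continuously on the uncertainty set, provided that a Slater point exists and the set is small. We remove both hypotheses, at the price of a small and unavoidable set of exceptional radii. The decision set is convex and compact in ℝⁿ, the data are continuous and convex in the decision, and some decision is feasible for all parameters. When any convex compact uncertainty set is enlarged by a ball of radius δ, Werner's conclusions hold for all but countably many δ. As long as the enlarged sets stay inside the parameter domain, almost every δ admits pointwise Hölder estimates. The exponent is 2/(n+1) for the feasible set, 1 for the optimal value and, for strongly convex objectives, 1/2 for the solution. None of these exponents can be increased in general. If the constraint is affine in the parameter, the feasible set mapping is locally Lipschitz continuous at all but at most n of these radii, and the number n is sharp. We also give a necessary and sufficient condition for consistency of the robust estimator when the nominal solution is unique.

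*Key words:* robust optimization; well-posedness; Hölder stability; consistency

*MSC Subject Classification:* Primary: 90C31, 90C25; Secondary: 52A20, 62F12

## 1. Motivation and introduction.

The uncertainty set of a robust counterpart is usually estimated from data. A robust decision is therefore reliable only if small errors in this set have a small effect on it.

Werner [15, Theorem 2.3] established such stability for convex conic programs. If the nominal problem has a Slater point, then at all sufficiently small uncertainty sets around the nominal parameter the feasible set and the optimal value are continuous, and the optimal set is upper semicontinuous. He also showed by example that this can fail without a Slater point. However, robustification itself tends to destroy Slater points, and the uncertainty sets used in practice need not be small.

Several quantitative results are known. Ben-Tal and Nemirovski [1] and Werner [16] compare the robust value with the nominal one, and Pang [9] gives a first order approximation for scaled uncertainty sets. For linear and linear semi-infinite programs, Chan and Mar [6] prove Lipschitz continuity of the value and of the ε-optimal sets under the strong Slater condition. Cánovas and Parra [5] also treat the linear semi-infinite case. In parametric optimization, Spingarn and Rockafellar [13] and Bolte, Hochart and Pauwels [3] show that a constraint qualification holds for most right-hand sides of a smooth or definable problem. That approach is not available here, because the Slater condition may fail at every radius. For singular semidefinite programs, Sekiguchi and Waki [12] give sufficient conditions for continuity of the value in terms of minimal faces and ranks.

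We make the following contributions, which to our knowledge are new.

- Under the basic assumptions of Section 1.2 alone, Werner's conclusions hold at all but countably many radii. While the enlarged sets stay in the parameter domain, explicit Hölder estimates hold at almost all radii (Theorem 2.1). The exponents are sharp (Theorem 2.3 and Example 2.2).
- Under affine uncertainty, the feasible set is continuous at an interior uncertainty set exactly if a slight enlargement preserves its dimension. It is locally Lipschitz continuous at all but at most n radii (Theorem 2.2). For compact decision sets, this extends Lipschitz stability of the value from linear programs with a Slater point to convex conic programs without one.
- The Slater condition in Werner's consistency theorem is replaced by a necessary and sufficient condition (Theorem 3.1).

Some of the tools are borrowed. Using monotonicity in a parameter to get estimates for almost all of its values is known as Struwe's monotonicity trick [14]. Parallel bodies and spherical caps are standard in the approximation of convex bodies, see Dudley [7]. Nested planar convex sets whose successive Hausdorff distances have infinite sum appear in Bolte et al. [2]. Restoring feasibility along a segment towards an inner point goes back to Robinson [10], and minimal faces are used as in Borwein and Wolkowicz [4].

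The remainder of this section fixes the framework. Section 2 contains the stability theorems and the examples. Section 3 treats consistency, and Section 4 gives an application to portfolios.

### 1.1 Setup.

Let $\mathcal K(\bar U)$ be the family of non-empty convex compact subsets of a parameter domain $\bar U\subset\mathbb R^d$. For $U\in\mathcal K(\bar U)$ the robust counterpart is

$$\min_{x\in X}\ F(x,U):=\max_{v\in U}f(x,v)\qquad\text{s.t.}\quad g(x,v)\in -K\quad\forall v\in U. \tag{$RC_U$}$$

Its feasible set, optimal value and optimal set are denoted by $\Phi(U)$, $F^*(U)$ and $\mathcal S(U)$. A unique solution is denoted by $x^*(U)$. For $U=\{u\}$ we write $\Phi(u)$, and so on.

The space $\mathbb R^n$ carries the Euclidean norm. The space $\mathbb R^d$ carries an arbitrary norm with closed unit ball $B$. In both spaces $e_H(A,A')=\sup_{a\in A}d(a,A')$ is the excess and $d_H$ is the Hausdorff distance. The *enlargement of $U$ with radius* $\delta\ge0$ is

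$$U_\delta:=(U+\delta B)\cap\bar U .$$

### 1.2 Basic assumptions.

The following assumptions hold throughout.

- The sets $X\subset\mathbb R^n$ and $\bar U$ are non-empty, convex and compact, and $X$ has diameter $D>0$.
- The cone $K\subset\mathbb R^m$ is closed and convex.
- The functions $f$ and $g$ are continuous on $X\times\bar U$. For each $u\in\bar U$, $f(\cdot,u)$ is convex and $g(\cdot,u)$ is $K$-convex.
- Some point is feasible for all parameters, that is, $\Phi(\bar U)\ne\emptyset$.

These are the assumptions of [15, Sections 1.2 and 2.1], except that $K$ need not be proper. By working in the affine hull of $X$, one may replace $n$ by $\dim X$ in all results.

Two further assumptions are used only where stated:

$$f(\cdot,u)-\tfrac\gamma2\|\cdot\|^2\ \text{ is convex on } X \text{ for all } u\in\bar U,\text{ where }\gamma>0, \tag{$CA_\gamma$}$$

$$g(x,\cdot)\ \text{ is affine on }\bar U\text{ for all }x\in X. \tag{$AU$}$$

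### 1.3 Basic properties.

The sets $\Phi(U)$ and $\mathcal S(U)$ are non-empty, convex and compact. The function $F$ is jointly continuous, because $f$ is uniformly continuous.

**LEMMA 1.1** *Let $U,V,V'\in\mathcal K(\bar U)$.*

*(i) If $V\subset V'$, then $\Phi(V')\subset\Phi(V)$ and $F^*(V)\le F^*(V')$. Under $(CA_\gamma)$ the solutions are unique and*

$$\tfrac\gamma2\|x^*(V')-x^*(V)\|^2\le F^*(V')-F^*(V). \tag{1.1}$$

*(ii) If $U+\delta B\subset\bar U$ and $d_H(V,U_\delta)\le h\le\delta$, then $U_{\delta-h}\subset V\subset U_{\delta+h}$.*

PROOF. (i) The monotonicity is clear. Under $(CA_\gamma)$ the function $F(\cdot,V)-\frac\gamma2\|\cdot\|^2$ is a maximum of convex functions, hence convex. Therefore $F(x,V)\ge F^*(V)+\frac\gamma2\|x-x^*(V)\|^2$ on $\Phi(V)$. Insert $x=x^*(V')$ and use $F(x,V)\le F(x,V')$.

(ii) The second inclusion is immediate. For the first, note that $U_{\delta-h}+hB=U_\delta\subset V+hB$. Passing to support functions cancels $hB$. □

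Stability at $U$ depends on those decisions which tolerate slightly more uncertainty than $U$ demands. We collect them in

$$\Phi_+(U):=\operatorname{cl}\bigcup_{h>0}\Phi(U_h)\subset\Phi(U).$$

**PROPOSITION 1.1** *Let $U\in\mathcal K(\bar U)$.*

*(i) $\Phi$ is Hausdorff upper semicontinuous and $F^*$ is lower semicontinuous at $U$.*

*(ii) $\Phi$ is Hausdorff continuous at $U$ if and only if $\Phi_+(U)=\Phi(U)$.*

*(iii) The following are equivalent: $F^*$ is continuous at $U$; $\mathcal S$ is Hausdorff upper semicontinuous at $U$; $\mathcal S(U)\cap\Phi_+(U)\neq\emptyset$.*

PROOF. Let $V_k\to U$, $x_k\in\Phi(V_k)$ and $x_k\to x$. Each $v\in U$ is a limit of points $v_k\in V_k$, so $x\in\Phi(U)$. Together with compactness of $X$ and continuity of $F$, this gives (i).

As $h\downarrow0$, we have $U_h\to U$ and, by compactness, $\Phi(U_h)\to\Phi_+(U)$. Hence $F^*(U_h)\to\min_{\Phi_+(U)}F(\cdot,U)$. Every $V$ with $d_H(V,U)\le h$ lies in $U_h$, so

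$$e_H(\Phi(U),\Phi(V))\le e_H(\Phi(U),\Phi(U_h)),\qquad F^*(V)\le F^*(U_h).$$

With (i), this proves (ii) and the equivalence of the first and third statement in (iii).

If $F^*$ is continuous at $U$, then cluster points of solutions for $V_k\to U$ are feasible for $U$ and have value $F^*(U)$. Thus $\mathcal S$ is upper semicontinuous. Conversely, if $\mathcal S$ is upper semicontinuous, then every cluster point of a sequence $x_k\in\mathcal S(U_{1/k})$ lies in $\mathcal S(U)\cap\Phi_+(U)$. □

**REMARK 1.1** Proposition 1.1 contains [15, Theorem 2.3]. A Slater point $x_0$ at $u$ satisfies $g(x_0,v)\in-\operatorname{int}K$ on every sufficiently small set $U$ around $u$. The same then holds for $(1-s)x+sx_0$ whenever $x\in\Phi(U)$ and $0<s\le1$. By compactness of $U$, this point belongs to some $\Phi(U_h)$. Hence $\Phi_+(U)=\Phi(U)$.

## 2. Robust optimization without Slater points.

### 2.1 Nested feasible sets.

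The feasible sets $\Phi(U_\delta)$ decrease in $\delta$. We control their movement by a single bounded real function. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$. For non-empty convex compact $A\subset X$ put

$$W(A):=\frac{\operatorname{vol}(A+D\mathbb B)}{\operatorname{vol}(2D\mathbb B)}\in(0,1].$$

**LEMMA 2.1** *For non-empty convex compact sets $A\subset A'\subset X$,*

$$d_H(A,A')\le 8D\,\big(W(A')-W(A)\big)^{2/(n+1)}.$$

PROOF. Let $a=d_H(A,A')$. We may assume $0<a\le D$. Choose $x\in A'$ with $d(x,A)=a$, let $p$ be its projection onto $A$, and put $e=(x-p)/a$.

The set $A+D\mathbb B$ lies in the half-space $\{y\mid e^\top(y-p)\le D\}$. The ball $x+D\mathbb B\subset A'+D\mathbb B$ has a cap of height $a$ outside this half-space. The cap contains a cone of height $a$ over an $(n-1)$-dimensional ball of radius $\sqrt{2Da-a^2}\ge\sqrt{Da}$.

Let $\kappa_n=\operatorname{vol}\mathbb B$. Since $\kappa_n\le2\kappa_{n-1}$ and $n\le2^{(n+1)/2}$, we obtain

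$$W(A')-W(A)\ge\frac{\kappa_{n-1}\,a\,(Da)^{(n-1)/2}}{n\,\kappa_n(2D)^n}\ge\frac{(a/D)^{(n+1)/2}}{n\,2^{n+1}}\ge\Big(\frac a{8D}\Big)^{(n+1)/2}.\qquad\square$$

### 2.2 Well-posedness of $(RC_U)$ at almost all radii.

We can now state the main result.

**THEOREM 2.1** *Let the assumptions of Section 1.2 hold and let $U\in\mathcal K(\bar U)$.*

*(a) For all $\delta\ge0$ outside a countable set, $\Phi$ is Hausdorff continuous, $F^*$ is continuous and $\mathcal S$ is Hausdorff upper semicontinuous at $U_\delta$, as mappings on $\mathcal K(\bar U)$.*

*(b) Suppose that $U+\rho B\subset\bar U$ for some $\rho>0$, and put $\Delta=F^*(U_\rho)-F^*(U)$. Let $0<\alpha\le1$ and $\varepsilon>0$. Then there are countably many intervals $I_j$ with $\sum_j|I_j|^\alpha\le\varepsilon$ and the following property. Let $\delta\in(0,\rho)\setminus\bigcup_jI_j$, let $V\in\mathcal K(\bar U)$ satisfy $h:=d_H(V,U_\delta)\le\min(\delta,\rho-\delta)$, and put $q=20h^\alpha/\varepsilon$. Then*

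- *(i) $d_H(\Phi(V),\Phi(U_\delta))\le8D\,q^{2/(n+1)}$,*
- *(ii) $|F^*(V)-F^*(U_\delta)|\le\Delta\,q$,*
- *(iii) $\|x^*(V)-x^*(U_\delta)\|\le\sqrt{8\Delta q/\gamma}$, if $(CA_\gamma)$ holds.*

PROOF. (a) The function $w(\delta)=-W(\Phi(U_\delta))$ is non-decreasing, so it has at most countably many discontinuities. At any other $\delta$, Lemma 2.1 gives $\Phi(U_{\delta+h})\to\Phi(U_\delta)$ as $h\downarrow0$. Since $(U_\delta)_h\subset U_{\delta+h}$, it follows that $\Phi_+(U_\delta)=\Phi(U_\delta)$. Now apply Proposition 1.1.

(b) Let $\nu(\delta)=w(\delta)+F^*(U_\delta)/\Delta$, where the second term is omitted if $\Delta=0$. Both terms are non-decreasing, and $\nu(\rho)-\nu(0)\le2$. Call an interval $[\delta-h,\delta+h]\subset[0,\rho]$ with $h>0$ *steep* if

$$\nu(\delta+h)-\nu(\delta-h)>20h^\alpha/\varepsilon .$$

By the $5r$-covering lemma [8, Theorem 2.1], there are countably many disjoint steep intervals, with half-lengths $h_j$, whose concentric fivefold enlargements $I_j$ cover all steep intervals. Disjointness gives $\sum_j20h_j^\alpha/\varepsilon\le2$. Hence $\sum_j|I_j|^\alpha\le10\sum_jh_j^\alpha\le\varepsilon$.

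Let $\delta$, $V$ and $h$ be as in the statement. The interval $[\delta-h,\delta+h]$ is not steep, so

$$w(\delta+h)-w(\delta-h)\le q,\qquad F^*(U_{\delta+h})-F^*(U_{\delta-h})\le\Delta q. \tag{2.1}$$

By Lemma 1.1(ii), both $V$ and $U_\delta$ lie between $U_{\delta-h}$ and $U_{\delta+h}$. Their feasible sets therefore lie between $\Phi(U_{\delta+h})$ and $\Phi(U_{\delta-h})$, and (i) follows from (2.1) and Lemma 2.1. The same inclusions give (ii). Finally, by (1.1) and (2.1), both $x^*(V)$ and $x^*(U_\delta)$ are within $\sqrt{2\Delta q/\gamma}$ of $x^*(U_{\delta+h})$. This proves (iii). □

For $\alpha=1$ the exceptional radii have Lebesgue measure at most $\varepsilon$. Their location depends on the problem, but the bound in (i) involves neither $f$, $g$, $K$ nor $d$. Intersecting the exceptional sets for $\varepsilon=1/k$, $k\in\mathbb N$, gives the next statement, in which $\mathcal H^\alpha$ is the $\alpha$-dimensional Hausdorff measure.

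**COROLLARY 2.1** *Let $U+\rho B\subset\bar U$ and $0<\alpha\le1$. For $\mathcal H^\alpha$-almost all $\delta\in(0,\rho)$, as $h=d_H(V,U_\delta)\to0$,*

$$d_H(\Phi(V),\Phi(U_\delta))=O(h^{2\alpha/(n+1)}),\qquad |F^*(V)-F^*(U_\delta)|=O(h^\alpha).$$

*Under $(CA_\gamma)$, also $\|x^*(V)-x^*(U_\delta)\|=O(h^{\alpha/2})$.*

These estimates are pointwise, in that one of the two sets compared is $U_\delta$. They cannot hold for all pairs in a neighborhood in general, because the discontinuities may be dense (Example 2.1).

### 2.3 Affine uncertainty.

Under $(AU)$, a relative interior point of the feasible set can take over the role of a Slater point.

**LEMMA 2.2** *Let $(AU)$ hold, and let $V\in\mathcal K(\bar U)$ and $\eta>0$ satisfy $V+\eta B\subset\bar U$. Suppose that $x_0\in\Phi(V)$ and $r>0$ are such that*

$$\{y\in\operatorname{aff}\Phi(V)\mid\|y-x_0\|\le r\}\subset\Phi(V+\eta B). \tag{2.2}$$

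*Then, with $L=2D(1+D/r)/\eta$,*

$$e_H(\Phi(V),\Phi(V+hB))\le Lh\qquad\text{for }0\le h\le\eta.$$

PROOF. Fix $x\in\Phi(V)$ and put

$$\kappa=2(1+D/r),\qquad\tau=h/\eta,\qquad s=\frac{\tau\kappa}{\tau\kappa+1-\tau}\in[0,1].$$

Since $s\le\tau\kappa$, the point $x_s=(1-s)x+sx_0$ is within $Lh$ of $x$. We show that $x_s\in\Phi(V+hB)$.

Let $\lambda$ belong to the dual cone $K^*$, and let $v\in V$ and $z\in\eta B$. The function $\varphi=\lambda^\top g$ is convex in its first argument and affine in its second. Put $\sigma=-\varphi(x_0,v)\ge0$. By (2.2) we have $\varphi(x_0,v+z)\le0$, and so

$$\varphi(x_0,v-z)=2\varphi(x_0,v)-\varphi(x_0,v+z)\ge-2\sigma .$$

The point $y=x_0-\frac rD(x-x_0)$ belongs to the left-hand side of (2.2), so $\varphi(y,v-z)\le0$. As $x_0=(rx+Dy)/(r+D)$, convexity gives

$$-2\sigma\le\varphi(x_0,v-z)\le\frac r{r+D}\,\varphi(x,v-z).$$

Thus $\varphi(x,v-z)\ge-\kappa\sigma$. Using $\varphi(x,v)\le0$, we obtain

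$$\varphi(x,v+z)=2\varphi(x,v)-\varphi(x,v-z)\le\kappa\sigma .$$

Interpolation between $v$ and $v+z$ yields $\varphi(x,v+\tau z)\le\tau\kappa\sigma$ and $\varphi(x_0,v+\tau z)\le-(1-\tau)\sigma$. Therefore

$$\varphi(x_s,v+\tau z)\le\sigma\big[(1-s)\tau\kappa-s(1-\tau)\big]=0 .$$

The number $s$ does not depend on $\lambda$, $v$ or $z$. Since $K=K^{**}$, it follows that $x_s\in\Phi(V+hB)$. □

**THEOREM 2.2** *Let the assumptions of Section 1.2 and $(AU)$ hold. Let $U\in\mathcal K(\bar U)$ and $\rho>0$ satisfy $U+\rho B\subset\bar U$.*

*(a) The following statements are equivalent:*

- *(i) $\Phi$ is Hausdorff continuous at $U$.*
- *(ii) $\dim\Phi(U_\eta)=\dim\Phi(U)$ for some $\eta>0$.*
- *(iii) There is $L$ such that $e_H(\Phi(U),\Phi(V))\le L\,d_H(V,U)$ for all $V\in\mathcal K(\bar U)$.*

*(b) The function $\delta\mapsto\dim\Phi(U_\delta)$ is locally constant at all but at most $n$ points of $(0,\rho)$. At each point $\delta$ of local constancy, $\Phi$ is Lipschitz continuous on a neighborhood of $U_\delta$ in $\mathcal K(\bar U)$. If $f$ is Lipschitz continuous on $X\times\bar U$, then so is $F^*$ near $U_\delta$. If in addition $(CA_\gamma)$ holds, then $x^*$ is Hölder continuous with exponent $1/2$ near $U_\delta$.*

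PROOF. (a) As $\eta\downarrow0$, the affine hulls of the sets $\Phi(U_\eta)$ increase. They are therefore eventually equal to one affine space, which contains $\Phi_+(U)$. By Proposition 1.1(ii), statement (i) implies (ii).

If (ii) holds, we may take $\eta\le\rho$. A relative interior point $x_0$ of $\Phi(U_\eta)$ then satisfies (2.2) for the set $U$ and some $r>0$. If $h=d_H(V,U)\le\eta$, then $V\subset U+hB$, and Lemma 2.2 gives (iii). If $h>\eta$, the excess is at most $D\le Lh$. Finally, (iii) implies (i) by Proposition 1.1(i).

(b) The dimension is non-increasing with values in $\{0,\dots,n\}$, so it has at most $n$ discontinuities. At any other $\delta$, choose $\eta>0$ such that it is constant on $[\delta-\eta,\delta+2\eta]\subset[0,\rho]$. If $d_H(V,U_\delta)\le\eta$, then $V+\eta B\subset\bar U$, and Lemma 1.1 gives

$$\Phi(U_{\delta+2\eta})\subset\Phi(V+\eta B)\subset\Phi(V)\subset\Phi(U_{\delta-\eta}).$$

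These four sets have the same affine hull. A fixed relative ball in $\Phi(U_{\delta+2\eta})$ thus provides $x_0$ and $r$ for which (2.2) holds for all such $V$.

Let $V$ and $V'$ be within $\eta/2$ of $U_\delta$, and put $h=d_H(V,V')\le\eta$. Since $V'\subset V+hB$, Lemma 2.2 gives $e_H(\Phi(V),\Phi(V'))\le Lh$. By symmetry, $d_H(\Phi(V),\Phi(V'))\le Lh$.

If $f$ is Lipschitz continuous, then so is $F$ in $(x,V)$, and the claim for $F^*$ follows. For the last claim, let $V$ and $V'$ be within $\eta/6$ of $U_\delta$. The set $V''=V+hB$ contains both, is within $2h$ of both, and is within $\eta/2$ of $U_\delta$. Apply (1.1) to the pairs $(V,V'')$ and $(V',V'')$. □

### 2.4 Examples.

We now show that the two theorems are sharp. Unless stated otherwise, $d=1$, $\bar U=[-2,2]$, $B=[-1,1]$ and $U=\{0\}$.

**LEMMA 2.3** *Let $(C_t)_{t\in\mathbb R}$ be non-empty convex compact subsets of $X$ with $C_t=\bigcap_{s<t}C_s$ for all $t$. Within the assumptions of Section 1.2, one can achieve $\Phi(U_\delta)=C_\delta$ for $0\le\delta\le2$ in each of the following ways:*

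- *(i) $K=\mathbb R_+$, and $g$ is of class $C^\infty$ and convex in $u$.*
- *(ii) $g(x,u)=(1,x,u,u^2)$, with a cone $K$ for which $g$ is $K$-concave in $u$.*

PROOF. The sets $C_t$ decrease, so it suffices to achieve $\Phi(u)=C_u$ on $\bar U$.

(i) Write each $C_s$, $s\in\mathbb Q$, as a countable intersection of half-spaces $\{\ell\le0\}$ with $\ell$ affine. Enumerate the resulting pairs as $(s_i,\ell_i)$. Let $\theta$ be a convex $C^\infty$ function which vanishes on $(-\infty,0]$ and is positive elsewhere. Put

$$g(x,u)=\sum_ic_i\,\theta(u-s_i)\,\theta(\ell_i(x)),$$

where $c_i>0$ is so small that the $i$-th term has $C^i$-norm at most $2^{-i}$ on the ball of radius $i$. Then $g$ is smooth and convex in each argument. Moreover, $g(x,u)\le0$ exactly if $x\in C_s$ for all rational $s<u$.

(ii) The set $\{(x,u,u^2)\mid u\in\bar U,\ x\in C_u\}$ is compact by the hypothesis on $(C_t)$. Let $Q$ be its convex hull and let $e$ be the last unit vector of $\mathbb R^{n+3}$. Define the closed convex cone

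$$-K=\mathbb R_+(\{1\}\times Q)+\mathbb R_+e .$$

As $e\in-K$, the function $g$ is $K$-concave in $u$. Clearly $x\in C_u$ implies $g(x,u)\in-K$.

Conversely, let $g(x,u)\in-K$. Then for some $s\ge0$ the point $(x,u,u^2-s)$ is a convex combination of points $(x_i,u_i,u_i^2)$ with $x_i\in C_{u_i}$ and positive weights $\pi_i$. This gives $\sum_i\pi_i(u_i-u)^2=-s$. Hence all $u_i$ equal $u$, and $x\in C_u$. □

**EXAMPLE 2.1** Let $\{t_1,t_2,\dots\}\subset(0,1)$ be any countable set. Take $X=[0,1]$, $f(x,u)=-x$ and $C_t=[0,\,1-\sum_{t_j<t}2^{-j}]$ in Lemma 2.3. Then $\Phi$ and $F^*$ are discontinuous at every $U_{t_j}$. Hence the exceptional set in Theorem 2.1(a) can be any countable subset of $(0,1)$.

Next let $X=[0,1]^n$, $K=\mathbb R^n_+$ and $g_i(x,u)=(u-t_i)x_i$ with $0<t_1<\dots<t_n<1$. Then $\Phi(U_\delta)=\{x\in X\mid x_i=0\text{ whenever }t_i<\delta\}$. Hence the number $n$ in Theorem 2.2(b) is attained.

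The next theorem shows that the exponent for the feasible set is optimal, even under Werner's Slater condition. It also shows that affine dependence in Theorem 2.2 cannot be replaced by convex, concave or quadratic dependence.

**THEOREM 2.3** *Let $n\ge2$ and $0<\alpha\le1$. Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing with $\omega(h)=o(h^{2\alpha/(n+1)})$ as $h\to0$. Then there are a problem satisfying Section 1.2 and a set $T\subset(0,1)$ with $\mathcal H^\alpha(T)>0$ such that*

$$\limsup_{\delta'\to\delta}\frac{d_H(\Phi(U_{\delta'}),\Phi(U_\delta))}{\omega(|\delta'-\delta|)}=\infty\qquad\text{for all }\delta\in T .$$

*For $\alpha=1$ one can take $T=(0,1)$. The constraint can be chosen to have a common Slater point for all $u\in\bar U$, or alternatively to have either form in Lemma 2.3.*

PROOF. Let $T_0=[0,1]$ if $\alpha=1$. Otherwise let $T_0$ be the central Cantor set in $[0,1]$ with ratio $2^{-1/\alpha}$. Then $\mathcal H^\alpha(T_0)>0$, see [8, Chapter 4]. There is a constant $A$ such that, for $0<h\le1$, each subset of $T_0$ with mutual distances at least $h$ has at most $Ah^{-\alpha}$ points. Put $T=T_0\cap(0,1)$.

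*Step 1: a partition of unity.* Choose a smooth $\chi\ge0$ with support in $[-1,1]$ and $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. For $M\in\mathbb N$ and $p\in\{0,\dots,M-1\}^{n-1}$ define

$$\psi^M_p(y)=\sum_{p'\in p+M\mathbb Z^{n-1}}\ \prod_{i=1}^{n-1}\chi(My_i-p'_i),\qquad y\in\mathbb R^{n-1}.$$

These $M^{n-1}$ functions are non-negative, sum to $1$, and satisfy $\psi^M_p(p/M)=1$. Any combination of them with coefficients in $[0,1]$ has values in $[0,1]$. Its gradient has norm at most $cM$ and its Hessian has norm at most $cM^2$, where $c$ depends only on $n$ and $\chi$.

*Step 2: the feasible sets.* For $k\ge1$ put

$$\beta_k=\frac{2^{-k}}{A+c+1},\qquad h_k=M_k^{-(n+1)/\alpha},\qquad a_k=\beta_kM_k^{-2}=\beta_kh_k^{2\alpha/(n+1)},$$

where the integer $M_k\ge k$ is so large that $\omega(2h_k)\le a_k/k$. Let $t_{k,1}<\dots<t_{k,J_k}$ be a maximal subset of $T_0$ with mutual distances at least $h_k$. Then $J_k\le AM_k^{n+1}$.

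List the functions $\psi^{M_k}_p$ in a fixed order and repeat the list cyclically, obtaining $\psi_{k,1},\psi_{k,2},\dots$. With $R(s)=\min(1,\max(0,s))$, define

$$\phi_t(y)=\|y\|^2+\sum_{k\ge1}a_k\sum_{j=1}^{J_k}R\Big(\frac{t-t_{k,j}}{h_k}\Big)\psi_{k,j}(y).$$

For fixed $k$ and $t$, the coefficients of the inner sum consist of ones, followed by at most one number in $(0,1)$, followed by zeros. Each complete cycle of the list contributes the constant $1$, and there are at most $AM_k^2$ complete cycles. The remainder is a combination as in Step 1. Hence the $k$-th term is bounded by $(A+1)\beta_k$, and its gradient and Hessian are bounded by $c\beta_k$.

It follows that the series, its gradient and its Hessian in $y$ converge uniformly and are bounded by $1$. Thus $\phi_t(y)$ is continuous in $(t,y)$, non-decreasing in $t$ and convex in $y$. On $[0,1]^{n-1}$ it has values in $[0,n]$ and Lipschitz constant at most $2\sqrt n+1$. Put

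$$X=[0,1]^{n-1}\times[0,n+1],\qquad C_t=\{(y,z)\in X\mid z\ge\phi_t(y)\}.$$

The constraint $\phi_u(y)-z\le0$ has the common Slater point $(0,n+1)$ and gives $\Phi(U_\delta)=C_\delta$. Lemma 2.3 produces the same feasible sets in the other two forms.

*Step 3: the lower bound.* Let $\delta\in T$ and let $k$ be large. By maximality, $|t_{k,j}-\delta|<h_k$ for some $j$. The coefficient of $\psi_{k,j}$ therefore rises from $0$ to $1$ between $t^-=\delta-h_k$ and $t^+=\delta+2h_k$. At a point $y_0\in[0,1]^{n-1}$ with $\psi_{k,j}(y_0)=1$, we get $\phi_{t^+}(y_0)-\phi_{t^-}(y_0)\ge a_k$.

The function $(y,z)\mapsto\phi_{t^+}(y)-z$ has Lipschitz constant at most $\Lambda=2\sqrt n+2$ on $X$. It is non-positive on $C_{t^+}$ and at least $a_k$ at the point $(y_0,\phi_{t^-}(y_0))\in C_{t^-}$. Hence $d_H(C_{t^-},C_{t^+})\ge a_k/\Lambda$. By the triangle inequality, one of the choices $\delta'=t^\pm$ satisfies

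$$d_H(C_{\delta'},C_\delta)\ge\frac{a_k}{2\Lambda}\ge\frac k{2\Lambda}\,\omega(|\delta'-\delta|).\qquad\square$$

**EXAMPLE 2.2** The exponents $1$ for the value and $1/2$ for the solution are already attained by the metric projection, whose square root behavior is classical. Let $n=d=2$, let $B$ be the Euclidean unit disc, and take

$$U=\{(0,2)\},\quad\bar U=U+B,\quad X=3B,\quad K=\mathbb R_+,\quad g\equiv-1,\quad f(x,u)=\tfrac12\|x\|^2-u^\top x .$$

If $p$ is the point of $V$ nearest to the origin, then $F(x,V)\ge\frac12\|x\|^2-p^\top x\ge-\frac12\|p\|^2=F(p,V)$. Thus $x^*(V)=p$. In particular, $F^*(U_\delta)=-(2-\delta)^2/2$ has non-zero derivative on $(0,1)$.

Fix $\delta\in(0,1)$. For small $t>0$ put $e=(\sin t,\cos t)$ and $s=2\cos t-\sqrt{\delta^2-4\sin^2t}$, so that $se$ lies on the boundary of $U_\delta$. The set $V=\{v\in U_\delta\mid e^\top v\ge s\}$ arises from $U_\delta$ by removing a cap of height $\delta-\sqrt{\delta^2-4\sin^2t}$. Hence $d_H(V,U_\delta)=O(t^2)$. On the other hand, $x^*(V)=se$ has distance at least $\sin t$ from $x^*(U_\delta)=(0,2-\delta)$.

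## 3. Consistency of robust optimization.

### 3.1 Shrinking uncertainty sets.

The radius $\delta=0$ may be exceptional in Theorem 2.1, so shrinking uncertainty sets require a criterion.

Suppose that $\mathcal S(u)=\{x^*(u)\}$. Consider random sets $\hat U_N\in\mathcal K(\bar U)$ and measurable selections $\hat x_N\in\mathcal S(\hat U_N)$. We call robust optimization *consistent at $u$* if, for all such sequences, $d_H(\hat U_N,\{u\})\to0$ implies $\hat x_N\to x^*(u)$, both for convergence in probability and for almost sure convergence. Werner [15, Theorem 3.3] proved consistency under the Slater condition and uniqueness of all robust solutions.

Under affine uncertainty, the exact replacement of the Slater condition is the following *facial condition*:

$$\text{some face }K_0\text{ of }K\text{ and some }x_0\in\Phi(u)\text{ satisfy }\ -g(x_0,u)\in\operatorname{ri}K_0\ \text{ and }\ g(\Phi(u)\times\bar U)\subset\operatorname{span}K_0. \tag{$FC_u$}$$

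If $K$ has interior points, the choice $K_0=K$ gives the Slater condition.

**THEOREM 3.1** *Let the assumptions of Section 1.2 hold and let $u\in\bar U$.*

*(i) If $\mathcal S(u)=\{x^*(u)\}$, then robust optimization is consistent at $u$ if and only if $x^*(u)\in\Phi_+(\{u\})$.*

*(ii) Let $(AU)$ hold and let $u\in\operatorname{int}\bar U$. Then robust optimization is consistent at $u$ for every admissible objective with a unique nominal solution if and only if $(FC_u)$ holds.*

PROOF. (i) Upper semicontinuity of $\mathcal S$ at $\{u\}$ means that all points of $\mathcal S(V)$ tend to $x^*(u)$ as $V\to\{u\}$. This implies consistency in both senses. Deterministic sequences show the converse. The claim now follows from Proposition 1.1(iii).

(ii) By (i) and the objectives $\|x-z\|^2$ with $z\in\Phi(u)$, consistency for all objectives is equivalent to $\Phi_+(\{u\})=\Phi(u)$.

Assume $(FC_u)$. If $y\in\Phi(u)$ is close to $x_0$ and $v$ is close to $u$, then $-g(y,v)$ lies in $\operatorname{span}K_0$ and is close to $-g(x_0,u)$. It therefore lies in $K_0$. For small $\eta$, the set $\Phi(u+\eta B)$ thus contains a neighborhood of $x_0$ in $\Phi(u)$, and so has the same dimension as $\Phi(u)$. Theorem 2.2(a) and Proposition 1.1(ii) give $\Phi_+(\{u\})=\Phi(u)$.

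Conversely, assume this equality. The union of the sets $\Phi(u+\eta B)$ over small $\eta>0$ is convex with closure $\Phi(u)$, so it contains $\operatorname{ri}\Phi(u)$ [11, Theorem 6.3]. Choose $x_0\in\operatorname{ri}\Phi(u)$, and let $K_0$ be the face of $K$ with $-g(x_0,u)\in\operatorname{ri}K_0$ [11, Theorem 18.2].

Given $y\in\Phi(u)$, write $x_0=(1-s)y+sy'$ with $y'\in\Phi(u)$ and $0<s<1$. By $K$-convexity,

$$-g(x_0,u)\in-(1-s)g(y,u)+K .$$

Since $K_0$ is a face, this implies $-g(y,u)\in K_0$. If $y\in\operatorname{ri}\Phi(u)$, then $-g(y,u\pm z)\in K$ for all small $z$. The midpoint of these two vectors is $-g(y,u)$, so both lie in $K_0$. By $(AU)$, $g(y,v)\in\operatorname{span}K_0$ for all $v\in\bar U$. Continuity extends this to all $y\in\Phi(u)$. □

### 3.2 Uncertainty sets of fixed size.

If the level of robustness is kept fixed, the target of estimation is the robust problem itself. Corollary 2.1 with $\alpha=1$ and Theorem 2.2(b) immediately give the following rates. Stochastic orders are understood in outer probability.

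**COROLLARY 3.1** *Let $U+\rho B\subset\bar U$. For almost all $\delta\in(0,\rho)$, every sequence of random sets with $d_H(\hat U_N,U_\delta)=O_P(N^{-1/2})$ satisfies*

$$d_H(\Phi(\hat U_N),\Phi(U_\delta))=O_P(N^{-1/(n+1)}),\qquad F^*(\hat U_N)-F^*(U_\delta)=O_P(N^{-1/2}).$$

*Under $(CA_\gamma)$, also $x^*(\hat U_N)-x^*(U_\delta)=O_P(N^{-1/4})$. If $(AU)$ holds and $f$ is Lipschitz continuous, then at most $n$ radii are exceptional and the first rate improves to $N^{-1/2}$.*

## 4. Application to mean-variance portfolio optimization.

Let $X\subset\{x\in\mathbb R^n\mid\mathbf 1^\top x=1\}$. The parameter $u=(r,C)$ consists of a vector of expected returns and a covariance matrix. Assume that all matrices occurring in $\bar U$ are positive definite, and that $U=\{(\mu,\Sigma)\}$ satisfies $U+\rho B\subset\bar U$. For $0\le\lambda<1$ consider the objective

$$f(x,r,C)=(1-\lambda)\sqrt{x^\top Cx}-\lambda\,r^\top x .$$

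Given a benchmark $b\in X$, we allow finitely many uncertain constraints of the forms

$$\sum_{i\in J}(x_i-b_i)r_i\ge-c\qquad\text{and}\qquad(x-b)^\top C(x-b)\le c,$$

each with its own $c\ge0$ and $J\subset\{1,\dots,n\}$.

**THEOREM 4.1** *In this setting, the following holds for all but at most $n-1$ radii $\delta\in(0,\rho)$. Near $U_\delta$, the robust feasible set and the optimal value are Lipschitz continuous in the uncertainty set, and the robust portfolio is Hölder continuous with exponent $1/2$.*

PROOF. The constraints are convex in $x$, affine in $(r,C)$, and always satisfied by $b$. The objective is smooth near the compact convex set $X\times\bar U$, hence Lipschitz continuous on it. Its Hessian in $x$ is positive semidefinite with kernel $\mathbb Rx$, and this kernel meets $\{y\mid\mathbf 1^\top y=0\}$ only in $0$. By compactness, $(CA_\gamma)$ holds for some $\gamma>0$. Apply Theorem 2.2(b) with $\dim X\le n-1$. □

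**EXAMPLE 4.1** Partition the assets into sectors $J_1,\dots,J_k$ and let $b>0$. Let $X$ consist of the long-only portfolios with the same sector weights as $b$. Require that no sector underperforms in expectation, that is, $\sum_{i\in J_l}(x_i-b_i)r_i\ge0$ for all $l$. For the norm $\max(\|r\|_\infty,\|C\|_2)$, the robust constraints are

$$\sum_{i\in J_l}(x_i-b_i)\mu_i\ge\delta\sum_{i\in J_l}|x_i-b_i|,\qquad l=1,\dots,k.$$

Put $\delta_l=\frac12(\max_{J_l}\mu_i-\min_{J_l}\mu_i)$. Since $\sum_{J_l}(x_i-b_i)=0$, the left-hand side is at most $\delta_l\sum_{J_l}|x_i-b_i|$. Equality holds when weight is moved from the worst asset of the sector to the best.

The $l$-th constraint is thus strictly feasible for $\delta<\delta_l$, and it forces $x_i=b_i$ on $J_l$ for $\delta>\delta_l$. There is no Slater point for any $\delta\ge\min_l\delta_l$. Nevertheless, $\dim\Phi(U_\delta)$ changes only at the $\delta_l$, so the conclusions of Theorem 4.1 hold at every other radius in $(0,\rho)$.

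## 5. Conclusion and outlook.

Under the assumptions of Section 1.2, monotonicity in the uncertainty set and convexity in the decision suffice for stability of the robust counterpart outside a countable set of radii. Inside the parameter domain they give sharp Hölder exponents at almost all radii. Under affine uncertainty, the only obstruction to Lipschitz stability of the feasible set is a change in its dimension.

Two questions remain open.

- Can $O(h^{2/(n+1)})$ in Corollary 2.1 be replaced by $o(h^{2/(n+1)})$ for $n\ge2$? Theorem 2.3 excludes only a better modulus that is common to all problems.
- Which conditions weaker than strong convexity give a rate for the optimal set at almost all radii?
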